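# Entrywise error bounds for eigenvectors computed by a mixed-precision Jacobi algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known bounds for the eigenvectors computed by mixed-precision Jacobi algorithms control an angle, so they say nothing about entries smaller than the unit roundoff $u$. We ask how accurately such entries can be computed without raising the precision. We repeat the mixed-precision algorithm, with Newton–Schulz orthogonalization and a fixed number of sweeps, and set small entries to zero between passes. After $O(\log\log(1/(u\tau)))$ passes, the error decays like any envelope of the exact eigenvector matrix, down to a prescribed level $\tau$. Envelopes include exponential and algebraic decay in any metric, and the algorithm does not need to know them. The leading term of the bound is explicit, and in the standard rounding model it is attained to first order up to a factor $O(n\log\log(1/u))$. We assume a sufficiently accurate starting matrix, a high precision of at most $u^2$, and no underflow. The matrix must be symmetric and nonsingular, and its condition number $\kappa$ and smallest relative gap $\gamma$ must make $\kappa u/\gamma^3$ small, up to polynomial factors in $n$ and in the constant of the envelope.

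## 1. Introduction

The mixed-precision Jacobi algorithm of Higham, Tisseur, Webb and Zhou [9] starts from a nearly orthogonal approximation $\widetilde Q$ to the eigenvector matrix of a symmetric matrix $A$. It forms $\widetilde A=\widetilde Q^TA\widetilde Q$ at a high precision $u_h$ and applies the Jacobi algorithm at the working precision $u$. For positive definite $A$, Zhou, Tisseur and Webb [19] obtained the bound

$$
\sin\angle(v_k,\widehat v_k)\le p(n)\,u\Big(1+\frac{\kappa_2^S(\widetilde A)}{\operatorname{evrg}(A,k)}\Big), \tag{1.1}
$$

where $p$ is a polynomial, $\kappa_2^S$ is the scaled condition number and $\operatorname{evrg}$ is a relative gap. This bound allows every entry of $\widehat v_k$ below $u$ to be noise. Yet most entries are that small when the eigenvectors are exponentially localized, or when $A$ describes a long chain of weakly coupled systems. We ask what the same two precisions can deliver for these entries.

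Entrywise bounds are known for special structures. Demmel and Veselić [2], following Barlow and Demmel [1], treat graded positive definite matrices. Their bound for entry $(i,k)$ contains the factor $\min\{\lambda_i/\lambda_k,\lambda_k/\lambda_i\}^{1/2}$, which gives no gain when the eigenvalues have similar sizes. Other results concern certain tridiagonal matrices [15] and arrowhead matrices [12]. For general symmetric matrices, iterative refinement [14, 17] reduces the normwise error, and a normwise bound reaches entries of size $\tau$ only if the vectors carry about $\log_2(1/\tau)$ bits. Localization is exploited in the eigensolver of [3]. We know of no fixed-precision error bound for dense symmetric matrices that follows a general decay pattern of the eigenvectors.

Let $A=V\Lambda V^T\in\mathbb R^{n\times n}$ be nonsingular with simple eigenvalues, where $V$ is orthogonal. Define

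$$
\kappa=\kappa_2(A),\qquad 
\gamma=\min\Big\{1,\ \min_{l\ne k}\frac{|\lambda_l-\lambda_k|}{\max\{|\lambda_l|,|\lambda_k|\}}\Big\}.
$$

Let $R$ have entries $r_{kk}=1$ and $r_{lk}=|\lambda_k|/|\lambda_l-\lambda_k|$ for $l\neq k$, so that $r_{lk}\le1/\gamma$. The matrix that governs the entrywise error is

$$
B=|V|\,\big(R\circ(|V|^T|V|)\big), \tag{1.2}
$$

where $\circ$ and $|\cdot|$ act entrywise. In $B$, each reciprocal relative gap is weighted by the overlap $|v_l|^T|v_k|$ of the two eigenvectors. We describe decay by an *envelope* $\omega_{ik}=e^{-\operatorname{dist}(i,k)}$, where $\operatorname{dist}$ is any pseudometric on the row and column indices of $V$.

Our main result, Theorem 3.2, has the form

$$
|\widehat v_{ik}-v_{ik}|\le C\,t\,n\,u\Big(b_{ik}+\zeta\,\frac{\mu^3}{\gamma}\max\{\omega_{ik},\tau\}\Big). \tag{1.3}
$$

Here $C$ is an absolute constant, $t\approx\log_2\log_2(1/u)$, $\mu$ measures the size of $V$ relative to $\omega$, and $\zeta=tn^3\mu^6\kappa u/\gamma^3$ is assumed to be small. The first term is at most $\mu^3\omega_{ik}/\gamma$, so the whole error, including the terms of higher order in $u$, decays with the envelope. The level $\tau$ is arbitrary. The cost is $O(tn^3\log\log(1/(u\tau)))$ operations, at precisions that do not depend on $\tau$. Proposition 4.1 shows that an error of $ub_{ik}$ can occur. We also prove an entrywise bound for the unpreconditioned Jacobi algorithm on nearly diagonal matrices, in which the factor of [2] is multiplied by an envelope (Corollary 2.4).

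The weighted matrix algebras that we use are standard [5, 11]. Iterative diagonalization with control of the decay, in exact arithmetic, underlies the localization proofs of Pöschel [16] and Imbrie [10]. Quadratic convergence of the cyclic Jacobi algorithm is classical in the Frobenius norm [18], and Matejaš [13] proved a scaled version. Thresholding at the noise level comes from statistics [4], and truncation within quadratically convergent iterations is studied in [6]. Our contribution is a rounding error analysis that holds for all envelopes at once, together with a change of envelope that lets each pass square the level reached.

The bound (1.3) is relative to $B$ and to the envelope. It does not give a small relative error for an entry that lies far below both. We do not treat multiple or tightly clustered eigenvalues, and we have not optimized the powers of $n$ and $\mu$.

Section 2 analyzes the Jacobi algorithm on nearly diagonal matrices. Section 3 presents the algorithm and proves (1.3). Section 4 discusses sharpness and examples, and section 5 concludes.

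## 2. Accuracy of the Jacobi algorithm on nearly diagonal matrices

We use the standard model of floating-point arithmetic [7, Chap. 2]. Each arithmetic operation and square root has a relative error of at most the unit roundoff, and there is no underflow or overflow. Throughout,

$$
t=1+\lceil\log_2\log_2(1/u)\rceil,\qquad\text{so that}\qquad 2^{-2^{t-1}}\le u .
$$

In double precision $t=7$. We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$. Inequalities between matrices hold entrywise, and $\operatorname{off}(M)$ is $M$ with its diagonal set to zero.

### 2.1. Envelopes

Let $\mathcal R$ and $\mathcal C$ be disjoint copies of $\{1,\dots,n\}$, which index the rows and the columns of $V$. Thus $A$ is indexed by $\mathcal R\times\mathcal R$, and $\widetilde A$ by $\mathcal C\times\mathcal C$.

**Definition 2.1.** An *envelope* is a symmetric function $\omega:(\mathcal R\cup\mathcal C)^2\to(0,1]$ such that $\omega_{xx}=1$ and $\omega_{xy}\omega_{yz}\le\omega_{xz}$ for all $x,y,z$. For a matrix $X$ whose rows and columns are each indexed by $\mathcal R$ or $\mathcal C$, set

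$$
\|X\|_\omega=\max\Big\{\max_i\sum_j\frac{|x_{ij}|}{\omega_{ij}},\ \max_j\sum_i\frac{|x_{ij}|}{\omega_{ij}}\Big\}.
$$

It follows from the definition that

$$
\|XY\|_\omega\le\|X\|_\omega\|Y\|_\omega,\qquad \|X\|_2\le\|X\|_\omega=\|X^T\|_\omega,\qquad |x_{ij}|\le\|X\|_\omega\,\omega_{ij}. \tag{2.1}
$$

Moreover, $\|I\|_\omega=1$, the norm is monotone in $|X|$, and enlarging $\omega$ does not increase it. We write $O_\omega(x)$ for a matrix whose $\omega$-norm is $\lesssim x$.

### 2.2. Cyclic Jacobi and assumptions

For a symmetric matrix $M$ and a pivot $(p,q)$, a Jacobi rotation computes

$$
\xi=\frac{2m_{pq}}{m_{qq}-m_{pp}},\quad \tan\phi=\frac{\xi}{1+\sqrt{1+\xi^2}},\quad \cos\phi=\frac1{\sqrt{1+\tan^2\phi}},\quad \sin\phi=\tan\phi\cos\phi .
$$

It replaces $m_{pp}$, $m_{qq}$ and $m_{pq}$ by $m_{pp}-m_{pq}\tan\phi$, $m_{qq}+m_{pq}\tan\phi$ and $0$, and it rotates the rest of rows and columns $p$ and $q$. The only subtraction in the displayed formulas acts on stored numbers, so the three trigonometric values have relative errors $\lesssim u$.

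A sweep uses every pivot once, in any order. We perform exactly $t$ sweeps, without skipping small pivots, and accumulate the rotations in a matrix $\widehat U$.

**Assumption 2.2.** Let $M$ be symmetric and indexed by $\mathcal C\times \mathcal C$. Let $\omega$ be an envelope, let $D=\operatorname{diag}(d_i)$ be positive, and let $0<\gamma\le1$. For a sufficiently small absolute constant $c_1$, we assume

- (A1) $|m_{ii}|\le2d_i^2$, and $|m_{ii}-m_{jj}|\ge\gamma\max\{d_i^2,d_j^2\}$ for $i\ne j$;
- (A2) $\|D^{-1}\operatorname{off}(M)D^{-1}\|_\omega\le\varepsilon\gamma$, where $\varepsilon\le c_1$;
- (A3) $tnu\le c_1\gamma$.

The main result of this section is the following theorem, which is proved in section 2.3.

**Theorem 2.3.** *Under Assumption 2.2 there are an orthogonal matrix $U$ and a diagonal matrix $\Lambda'$ such that, for $a\in\{-1,0,1\}$,*

$$
U^TMU=\Lambda'+D\Delta D,\qquad \Delta=O_\omega(tnu\varepsilon),\qquad |\lambda_i'-m_{ii}|\lesssim(\varepsilon\gamma+tnu)d_i^2, \tag{2.2}
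$$

$$
D^aUD^{-a}=I+O_\omega(\varepsilon), \tag{2.3}
$$

$$
|D^a(\widehat U-U)D^{-a}|\lesssim tnu\,I+O_\omega(tnu\varepsilon). \tag{2.4}
$$

The next consequence places no restriction on the condition number of $M$.

**Corollary 2.4.** *Under Assumption 2.2, $M$ has an orthogonal eigenvector matrix $W$ such that*

$$
|\widehat u_{ik}-w_{ik}|\lesssim\frac{tnu}{\gamma}\,\omega_{ik}\min\Big\{\frac{d_i}{d_k},\frac{d_k}{d_i}\Big\}.
$$

### 2.3. Bounding the errors of the Jacobi algorithm

*Proof of Theorem 2.3.* We bound the iterates, the exact rotations and the rounding errors in turn.

**The iterates.** We show by induction on the rotations that the $i$th diagonal entry stays within $\gamma d_i^2/4$ of its initial value. While this holds, that entry has modulus at most $3d_i^2$, and the gap condition in (A1) holds with $\gamma/2$.

For the current computed matrix, let $H=|D^{-1}\operatorname{off}(M)D^{-1}|$. Since $|\tan\phi|\le|\xi|/2$, the rotation with pivot $(p,q)$ satisfies

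$$
\theta:=|\tan\phi|\max\{d_p/d_q,\ d_q/d_p\}\le 2h_{pq}/\gamma. \tag{2.5}
$$

For $j\ne p,q$, the new value of $h_{pj}$ is at most $(1+Cu)(h_{pj}+\theta h_{qj})$, and likewise with $p$ and $q$ exchanged.

Consider a sweep that starts from $H_0$, and put $\beta=\|H_0\|_\omega$. Let $\overline H_l$ be the entrywise maximum of $H_0$ and the matrices $H$ produced by the first $l$ rotations of the sweep. An entry is updated at most $2n$ times in a sweep, and $(1+Cu)^{2n}\le2$ by (A3).

By (2.5), pivot $(i,q)$ adds at most $2h_{iq}h_{qj}/\gamma$ to entry $(i,j)$, and so does pivot $(q,j)$. Each pivot occurs once, so

$$
\overline H_{l+1}\le 2H_0+8\overline H_l^{\,2}/\gamma .
$$

If $\beta\le\gamma/64$, induction gives $\|\overline H_l\|_\omega\le4\beta$ for all $l$.

Let $\overline H$ be the last of these matrices. Every off-diagonal entry is set to zero once during the sweep, and only the later additions survive. The sweep therefore ends with $H\le8\overline H^{\,2}/\gamma$. If $\beta_j$ denotes $\|H\|_\omega$ after $j$ sweeps, then for $c_1\le1/256$,

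$$
\beta_{j+1}\le128\beta_j^2/\gamma,\qquad \beta_j\le\varepsilon\gamma\,2^{1-2^j},\qquad \sum_j\beta_j\le2\varepsilon\gamma. \tag{2.6}
$$

A rotation changes the $p$th diagonal entry by $\lesssim(\theta h_{pq}+u)d_p^2$. By (2.5), the changes during the sweep that starts from $\beta_j$ sum to $\lesssim(\beta_j^2/\gamma+nu)d_p^2$. The total change up to any rotation is thus

$$
\lesssim(\varepsilon\gamma+tnu)\,d_p^2. \tag{2.7}
$$

For small $c_1$ this is at most $\gamma d_p^2/4$, which closes the induction.

**The exact rotations.** Now number the rotations of all sweeps consecutively. Let $J_l$ be the exact Jacobi rotation for the computed matrix $M_{l-1}$, and let $U=J_1J_2\cdots$. Let $T_l$ have the value $\theta$ of (2.5) in positions $(p,p),(p,q),(q,p),(q,q)$, and zeros elsewhere. Then $|D^aJ_lD^{-a}-I|\le T_l$ for $a\in\{-1,0,1\}$.

By (2.5) and (2.6), the off-diagonal part of $T=\sum_lT_l$ has norm at most $16\varepsilon$. The diagonal of $T$ consists of the row sums of that part, so $\|T\|_\omega\le32\varepsilon$. Hence $P=\sum_{j\ge0}T^j$ is symmetric and equals $I+O_\omega(\varepsilon)$. Expanding any product $S$ of consecutive $J_l$ gives

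$$
|D^aSD^{-a}-I|\le\prod_l(I+T_l)-I\le P-I. \tag{2.8}
$$

Taking $S=U$ proves (2.3).

**The rounding errors.** Write $M_l=J_l^TM_{l-1}J_l+DE_lD$. The symmetric matrix $E_l$ vanishes outside rows and columns $p$ and $q$, and also in position $(p,q)$. Its diagonal entries are $\lesssim u$ in modulus, and its $(p,j)$ entry is $\lesssim u(h_{pj}+\theta h_{qj})$. Summing as above, we obtain

$$
\sum_l|E_l|\lesssim tnu\,I+O_\omega(nu\varepsilon\gamma).
$$

Let $S_l$ be the product of the rotations after $J_l$, and let $M_*$ be the final computed matrix. Then $M_*-U^TMU=\sum_lS_l^TDE_lDS_l$, and (2.8) gives

$$
|D^{-1}(M_*-U^TMU)D^{-1}|\le P\Big(\sum_l|E_l|\Big)P\lesssim tnu\,I+O_\omega(tnu\varepsilon).
$$

Take $\Lambda'$ to be the diagonal of $U^TMU$. Since $\beta_t\lesssim u\varepsilon$, the last bound and (2.7) prove (2.2).

Finally, let $I_l=e_pe_p^T+e_qe_q^T$, so that $\sum_lI_l\le tnI$. The accumulated products satisfy $\widehat U_l=\widehat U_{l-1}J_l+F_l$, where

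$$
|D^aF_lD^{-a}|\le Cu\,|D^a\widehat U_{l-1}D^{-a}|\,(I_l+T_l).
$$

The expansion used in (2.8) shows that

$$
|D^a\widehat U_lD^{-a}|\le P':=\big(I-T-Cu(tnI+T)\big)^{-1}\lesssim I+O_\omega(\varepsilon).
$$

Since $\widehat U-U=\sum_lF_lS_l$, we have $|D^a(\widehat U-U)D^{-a}|\le CuP'(tnI+T)P$, which gives (2.4). ∎

*Proof of Corollary 2.4.* For small $c_1$, the matrix $\Lambda'+D\Delta D$ satisfies (A1) and (A2) with $D$, $\gamma$ and $\varepsilon$ replaced by $\sqrt2D$, $\gamma/4$ and some $\varepsilon'\lesssim tnu\varepsilon/\gamma$. Apply the Jacobi algorithm to it in exact arithmetic. Then (2.6) and (2.8) hold for any number of sweeps. A limit point $U'$ of the accumulated rotations therefore diagonalizes this matrix and satisfies $D^aU'D^{-a}=I+O_\omega(\varepsilon')$. Take $W=UU'$, and use (2.1), (2.3) and (2.4) with $a=\pm1$. ∎

## 3. Accuracy of the entries of the computed eigenvectors

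We now drop the assumption that the matrix is nearly diagonal. In this section $A$, $V$, $\kappa$, $\gamma$ and $B$ are as in section 1.

### 3.1. The algorithm and assumptions

Algorithm 1 is the algorithm of [9, 19] with two specific choices. The preconditioner is orthogonalized by the Newton–Schulz iteration [8, Chap. 8], and the stopping criterion is replaced by a fixed number of sweeps.

> **Algorithm 1** (one pass).
>
> *Input:* $A$ and an approximate eigenvector matrix $Y$.
>
> 1. Repeat $Y\leftarrow Y-\tfrac12Y(Y^TY-I)$ a total of $t$ times at precision $u$. Call the result $\widetilde Q$.
> 2. Compute the upper triangle of $\widetilde A=\widetilde Q^TA\widetilde Q$ at precision $u_h$, and round it to precision $u$. Call the resulting symmetric matrix $M$.
> 3. Apply $t$ Jacobi sweeps to $M$ at precision $u$, obtaining $\widehat U$.
> 4. Return $\widetilde Q\widehat U$, computed at precision $u$.

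> **Algorithm 2** (repeated passes with thresholding).
>
> *Input:* $A$, a starting matrix $X_0$, a power of two $\delta<1$ that bounds the error in its entries, and a level $\tau\in(0,1]$.
>
> 1. Put $\tau_j=\delta^{2^j}$, and let $m\ge0$ be the least integer with $\tau_m\le u\tau$.
> 2. For $j=0,\dots,m-1$, set to zero all entries of $X_j$ of modulus at most $2\tau_j$, and apply Algorithm 1 to the result to obtain $X_{j+1}$.
> 3. Apply Algorithm 1 to $X_m$, and return the result $\widehat V$.

**Assumption 3.1.** Let $\omega$ be an envelope and let $\mu\ge\|V\|_\omega$. For a sufficiently small absolute constant $c_0$, we assume

- (B1) $u_h\le u^2$;
- (B2) $\zeta:=tn^3\mu^6\kappa u/\gamma^3\le c_0$;
- (B3) every entry of $|X_0-V|$ is at most $\delta$, and $n\mu\kappa^{1/2}\delta/\gamma\le c_0$.

Note that $\mu\ge1$ by (2.1). Condition (B1) holds for double and quadruple precision. Condition (B2) depends on $\kappa$ in the same way as the first assumption of [19, sect. 3]. For positive definite $A$, the bound (1.1) supplies a starting matrix with $\delta$ of order $p(n)u\kappa_2^S(\widetilde A)/\gamma$. Then (B3) is a condition of the same type as (B2) whenever $\kappa_2^S(\widetilde A)\le\kappa^{1/2}$.

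Our main result is the following theorem. Its proof occupies sections 3.2 and 3.3.

**Theorem 3.2.** *Let $A$ be symmetric and nonsingular with simple eigenvalues. If Assumption 3.1 holds, then the output of Algorithm 2 satisfies*

$$
|\widehat v_{ik}-v_{ik}|\lesssim tnu\Big(b_{ik}+\zeta\,\frac{\mu^3}{\gamma}\max\{\omega_{ik},\tau\}\Big) \tag{3.1}
$$

*for all $i$ and $k$. In particular,*

$$
|\widehat v_{ik}-v_{ik}|\lesssim\frac{tn\mu^3u}{\gamma}\max\{\omega_{ik},\tau\}. \tag{3.2}
$$

*The algorithm makes at most $1+\lceil\log_2\log_2(1/(u\tau))\rceil$ passes. Each pass takes $O(tn^3)$ operations at precision $u$ and two matrix products at precision $u_h$.*

**Remark 3.3.** Algorithm 2 does not use $\omega$, so one run satisfies (3.1) for every envelope that meets Assumption 3.1. To illustrate the cost, take $u=2^{-53}$ and $\delta=2^{-27}$. Six passes then reach $\tau=2^{-811}\approx10^{-244}$.

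### 3.2. Bounding the error of one pass

We need the following lemma on the first step of Algorithm 1. It is proved in Appendix A.

**Lemma 3.4.** *Let $\|V\|_\omega\le\mu$ and $\|V^TY-I\|_\omega\le\eta$, where $\eta\ge tnu\mu^2$ and $\eta$ is at most a sufficiently small absolute constant. Then $\widetilde Q=V(I+E)$ with $E=O_\omega(\eta)$, and $G=\widetilde Q^T\widetilde Q-I$ satisfies*

$$
|G|\lesssim nu\,|V|^T|V|+O_\omega(nu\mu^2\eta).
$$

For the rest of section 3, put

$$
K=\mu\kappa^{1/2}/\gamma,\qquad \nu=tnu\mu^3/\gamma .
$$

**Proposition 3.5.** *There are absolute constants $c_2\le1\le C_2$ with the following property. Let $\omega$ be any envelope with $\|V\|_\omega\le\mu$, let $u_h\le u^2$, and suppose that*

$$
tnu\kappa\mu^4/\gamma\le\varepsilon\le c_2,\qquad \|Y-V\|_\omega\le\varepsilon/K. \tag{3.3}
$$

*Then the output $X$ of Algorithm 1 satisfies*

$$
|X-V|\lesssim tnu\,B+O_\omega(\nu\varepsilon),\qquad \|X-V\|_\omega\le C_2\nu. \tag{3.4}
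$$

*Proof.* We follow the steps of the algorithm.

**The preconditioned matrix.** By (3.3), Lemma 3.4 applies with $\eta=\varepsilon\gamma\kappa^{-1/2}$. Let $D=|\Lambda|^{1/2}$. Then $DED^{-1}=O_\omega(\varepsilon\gamma)$. Since $\widetilde A=(I+E)^T\Lambda(I+E)$, it follows that

$$
D^{-1}\widetilde AD^{-1}=\operatorname{sign}(\Lambda)+O_\omega(\varepsilon\gamma).
$$

The standard bound for matrix products [7, sect. 3.5] gives

$$
|M-\widetilde A|\lesssim u|\widetilde A|+nu_h|\widetilde Q|^T|A||\widetilde Q|.
$$

We have $|A|\le|V||\Lambda||V|^T$. After scaling by $D^{-1}$ on both sides, the last term is therefore $O_\omega(nu^2\kappa\mu^4)$. By (3.3), $nu^2\kappa\mu^4\le u\varepsilon\gamma$, and so

$$
|D^{-1}(M-\widetilde A)D^{-1}|\lesssim uI+O_\omega(u\varepsilon\gamma). \tag{3.5}
$$

**The Jacobi sweeps.** Condition (3.3) also gives $tnu\le\varepsilon\gamma$. For small $c_2$, the matrix $M$ thus satisfies Assumption 2.2 with $\gamma/2$ in place of $\gamma$ and a constant multiple of $\varepsilon$ in place of $\varepsilon$.

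Let $U$ be given by Theorem 2.3, and put $Z=(I+E)U$, so that $\widetilde QU=VZ$. By (2.3) and the Neumann series, the matrices $Z$ and $DZD^{-1}$ and their inverses all have the form $I+O_\omega(\varepsilon)$.

By (2.3) and (3.5), the matrix $D^{-1}U^T(M-\widetilde A)UD^{-1}$ has diagonal entries $\lesssim u$ in modulus and off-diagonal part $O_\omega(u\varepsilon)$. We absorb these two parts into $\Lambda'$ and $\Delta$ in (2.2), and obtain

$$
Z^T\Lambda Z=\Lambda'+D\Delta D,\qquad \Delta=O_\omega(tnu\varepsilon),\qquad |\lambda_k'-\lambda_k|\lesssim\varepsilon\gamma|\lambda_k|. \tag{3.6}
$$

**The distance from $Z$ to $I$.** Let $G_1=Z^TZ-I=U^TGU$. By Lemma 3.4,

$$
|G_1|+|Z^{-T}G_1|\lesssim nu\,|V|^T|V|+O_\omega(nu\mu^2\varepsilon). \tag{3.7}
$$

Multiply (3.6) on the left by $Z^{-T}$ and use $Z^{-T}=Z-Z^{-T}G_1$. This gives

$$
\Lambda Z-Z\Lambda'=-Z^{-T}G_1\Lambda'+D\,(DZD^{-1})^{-T}\Delta\,D. \tag{3.8}
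$$

The $(l,k)$ entry of the left side is $(\lambda_l-\lambda_k')z_{lk}$. For $l\ne k$ and small $c_2$, we have

$$
|\lambda_l-\lambda_k'|\ge\tfrac12|\lambda_l-\lambda_k|\ge\tfrac12\gamma d_ld_k,\qquad |\lambda_k'|\le2|\lambda_k|.
$$

Dividing (3.8) entrywise and using (3.6) and (3.7), we find

$$
|\operatorname{off}(Z)|\lesssim nu\,R\circ(|V|^T|V|)+O_\omega(tnu\mu^2\varepsilon/\gamma). \tag{3.9}
$$

For the diagonal, $z_{kk}>0$ and $z_{kk}^2=1+(G_1)_{kk}-\sum_{l\ne k}z_{lk}^2$. Hence

$$
|z_{kk}-1|\le|(G_1)_{kk}|+\|\operatorname{off}(Z)\|_\omega^2\lesssim nu+tnu\mu^2\varepsilon/\gamma.
$$

Here we bounded one factor $\|\operatorname{off}(Z)\|_\omega$ by a multiple of $\varepsilon$ and the other by (3.9). The matrix $R\circ(|V|^T|V|)$ has unit diagonal, so (3.9) also holds with $Z-I$ in place of $\operatorname{off}(Z)$.

**The final product.** We have

$$
X-V=V(Z-I)+\widetilde Q(\widehat U-U)+F,\qquad |F|\lesssim nu|\widetilde Q||\widehat U|.
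$$

The first term is $\lesssim nuB+O_\omega(\nu\varepsilon)$ in modulus. By (2.3), (2.4) and $|\widetilde Q|\le|V|(I+|E|)$, the other two are $\lesssim tnu|V|+O_\omega(tnu\mu\varepsilon)$. Since $|V|\le B$ and $\|B\|_\omega\le\mu^3/\gamma$, both parts of (3.4) follow. ∎

### 3.3. Bounding the error of the iteration

Proposition 3.5 needs an input whose error is already small relative to the envelope, and $X_0$ need not have this property. Thresholding makes the error at most comparable to the envelope. A slightly larger envelope then makes it small. The next two lemmas carry out these steps.

**Lemma 3.6.** *Suppose that $|x-v|\le e+s$, where $e,s\ge0$. Let $y=0$ if $|x|\le2s$, and let $y=x$ otherwise. Then $|y-v|\le2e+\min\{|v|,3s\}$.*

*Proof.* If $|x|\le2s$, then $|y-v|=|v|\le e+3s$, which implies the claim. Otherwise $|v|+e\ge|x|-s>s$, and so $|y-v|\le e+s\le2e+\min\{|v|,s\}$. ∎

**Lemma 3.7.** *Let $\omega$ be an envelope, $L\ge1$ and $0<\sigma\le1$. Then $\max\{\omega,\sigma\}$ and*

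$$
\omega'=\max\big\{\omega,\ \min\{L\omega,\sigma\},\ \sigma^2\big\}
$$

*are envelopes, and $\omega\le\omega'\le\max\{L\omega,\sigma^2\}$.*

*Proof.* Each has the form $f(\omega)$, where $f$ is nondecreasing on $(0,1]$ and $f(1)=1$. It suffices to check that $f(x)f(y)\le f(xy)$. This is clear for $f(x)=\max\{x,\sigma\}$. For the second function it follows from

$$
x\min\{Ly,\sigma\}\le\min\{Lxy,\sigma\},\qquad \min\{Lx,\sigma\}\min\{Ly,\sigma\}\le\sigma^2,\qquad \sigma^2f(y)\le\sigma^2.
$$

The bounds on $\omega'$ are immediate. ∎

*Proof of Theorem 3.2.* Let $L=4\mu K/c_2$. Both $\mu K^2\nu$ and $n^2K^2\nu$ are at most $\zeta$. For small $c_0$, Assumption 3.1 therefore gives

$$
C_2L\nu\le\frac{c_2}{4K},\qquad C_2\nu\Big(\frac{12nK}{c_2}\Big)^2\le1,\qquad \frac{12nK\delta}{c_2}\le1,\qquad \frac{tnu\kappa\mu^4}{\gamma}\le\zeta\le c_2. \tag{3.10}
$$

Let $\mathbf 1$ be the matrix of ones. We claim that for $0\le j\le m$ there is a matrix $N_j\ge0$ with

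$$
|X_j-V|\le N_j+\tau_j\mathbf 1,\qquad \|N_j\|_\omega\le C_2L\nu. \tag{3.11}
$$

For $j=0$ take $N_0=0$. Suppose that (3.11) holds for some $j<m$, and let $Y$ be $X_j$ after thresholding. Lemma 3.6 gives

$$
|Y-V|\le2N_j+\min\{|V|,3\tau_j\mathbf 1\}.
$$

Put $\sigma=12nK\tau_j/c_2$, which is at most $1$ by (3.10), and let $\omega'$ be the envelope of Lemma 3.7. Since $\omega'\ge\min\{L\omega,\sigma\}$,

$$
\frac{\min\{|v_{ik}|,3\tau_j\}}{\omega'_{ik}}\le\frac{|v_{ik}|}{L\omega_{ik}}+\frac{3\tau_j}{\sigma}.
$$

Summing along rows and columns, we obtain

$$
\|Y-V\|_{\omega'}\le2C_2L\nu+\frac{\mu}{L}+\frac{3n\tau_j}{\sigma}\le\frac{c_2}{2K}+\frac{c_2}{4K}+\frac{c_2}{4K}=\frac{c_2}{K}.
$$

Also $\|V\|_{\omega'}\le\mu$. Proposition 3.5, applied with $\omega'$ and $\varepsilon=c_2$, yields $\|X_{j+1}-V\|_{\omega'}\le C_2\nu$.

Let $N_{j+1}$ agree with $|X_{j+1}-V|$ in the positions where $L\omega_{ik}\ge\sigma^2$, and let it vanish elsewhere. In those positions $\omega'_{ik}\le L\omega_{ik}$, so $\|N_{j+1}\|_\omega\le C_2L\nu$. In the remaining positions $\omega'_{ik}=\sigma^2$, so by (3.10) the error is at most $C_2\nu\sigma^2\le\tau_j^2=\tau_{j+1}$. This proves (3.11).

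For the last pass we use the envelope $\omega''=\max\{\omega,\tau\}$. By (3.11) and $\tau_m\le u\tau$,

$$
K\|X_m-V\|_{\omega''}\le K(C_2L\nu+nu)\le C_3\zeta
$$

for an absolute constant $C_3\ge1$. For small $c_0$, Proposition 3.5 applies with $\omega''$ and $\varepsilon=C_3\zeta$. The first bound in (3.4), together with (2.1), gives (3.1), and the second gives (3.2). The number of passes is $m+1$, and the stated bound on it follows from $\delta\le1/2$. ∎

## 4. Sharpness and examples

### 4.1. The leading term is attained

Apart from one final rounding, the error $uB$ can arise merely from storing the preconditioner at precision $u$.

**Proposition 4.1.** *Fix $A$ as in Theorem 3.2 and a position $(i,k)$, and apply Algorithm 1 to $Y=V$. The standard model admits rounding errors for which the output satisfies*

$$
|x_{ik}-v_{ik}|=u\,b_{ik}+O(u^2)\qquad\text{as }u\to0,
$$

*where the implied constant depends on $A$.*

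*Proof.* Let the last subtraction in step 1 produce $\widetilde q_{pl}=v_{pl}(1+\delta_{pl})$, where $|\delta_{pl}|\le u$ and $\delta_{pk}=0$. For now, let all other operations be exact. Then $g_{kk}=0$, and $g_{lk}=\sum_p\delta_{pl}v_{pl}v_{pk}$ for $l\ne k$.

The off-diagonal part of $\widetilde A$ is $O(u)$. By (2.3) and (2.6), the identity (3.8) holds with $Z=I+O(u)$, $\Lambda'=\Lambda+O(u)$ and $\Delta=O(u^2)$. It gives $z_{lk}=\lambda_kg_{lk}/(\lambda_k-\lambda_l)+O(u^2)$ for $l\ne k$. Also $z_{kk}=1+O(u^2)$, because $g_{kk}=0$. Since $X=VZ$,

$$
x_{ik}-v_{ik}=\sum_{l\ne k}\sum_p\delta_{pl}\,v_{il}v_{pl}v_{pk}\,\frac{\lambda_k}{\lambda_k-\lambda_l}+O(u^2).
$$

Choose $\delta_{pl}=\pm u$ so that every term is nonnegative. The sum is then $u(b_{ik}-|v_{ik}|)$. A rounding error of the appropriate sign in the last operation that produces $x_{ik}$ adds $u|v_{ik}|+O(u^2)$. ∎

### 4.2. The role of the two modifications

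The usual stopping criterion discards small entries. For $A=\left[\begin{smallmatrix}1&h\\ h&2\end{smallmatrix}\right]$ with $0<h\ll u$ and $\widetilde Q=I$, it performs no rotation. It therefore returns zero for eigenvector entries of size about $h$.

Without thresholding, the number of passes can be of order $\log\tau/\log u$. Let $A=\operatorname{diag}(1,2)$, and let the input be a rotation through a small angle $\phi$, multiplied by a scalar close to $1$. If steps 1–3 of Algorithm 1 are exact, then $\widetilde Q$ has the same form and $\widehat U$ is the inverse rotation. Each off-diagonal entry of $\widetilde Q\widehat U$ is a difference of two equal products. The standard model allows one product in each difference to be multiplied by $1+u$, so that the output is again a multiple of a rotation, with angle $\phi'$ given by $\tan\phi'=u\sin\phi\cos\phi$. After $j$ passes the error is still about $u^j\phi$.

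### 4.3. Examples of envelopes

*An envelope for every matrix.* Give the edge between $i\in\mathcal R$ and $k\in\mathcal C$ the weight $|v_{ik}|\le 1$. Let $w_{xy}$ be the largest product of weights along a path from $x$ to $y$, with $w_{xx}=1$. Then $\max\{w,\tau\}$ is an envelope, and we may take $\mu=n$. Under Assumption 3.1 with this $\mu$, and with no structural hypothesis on $A$,

$$
|\widehat v_{ik}-v_{ik}|\lesssim tn^4\,\frac{u}{\gamma}\,\max\{w_{ik},\tau\}.
$$

*Localized eigenvectors.* Suppose that the row indices are points of a metric space, and that $|v_{ik}|\le\mu_0e^{-\beta\operatorname{dist}(i,x_k)}$ for some centers $x_k$. Placing column $k$ at $x_k$ gives the envelope $e^{-\beta\operatorname{dist}}$, with $\mu=n\mu_0$. Under Assumption 3.1, the error decays at the same rate $\beta$ down to the level $\tau$. The same argument applies to the algebraic envelope $(1+\operatorname{dist})^{-\beta}$.

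*Weakly coupled systems.* Let $A=A_0+hF$, where both matrices are symmetric and $A_0$ is block diagonal and nonsingular with simple eigenvalues. Join two blocks when $F$ couples them, and assume that the resulting graph is connected. Each row index and each eigenvector of $A_0$ belongs to a block. Let $\operatorname{dist}$ be the graph distance between these blocks.

The Taylor coefficients in $h$ of the $k$th eigenpair satisfy

$$
(A_0-\lambda^{(0)}I)v^{(j)}=-Fv^{(j-1)}+\sum_{l=1}^j\lambda^{(l)}v^{(j-l)}.
$$

By induction, $v^{(j)}$ is supported within distance $j$ of the block of $v^{(0)}$. Thus $v_{ik}=(c_{ik}+O(h))h^{\operatorname{dist}(i,k)}$ for constants $c_{ik}$.

For the envelope $h^{\operatorname{dist}}$, the quantities $\mu$, $\kappa$ and $1/\gamma$ stay bounded as $h\to0^+$. Take $\tau=h^n$, and let $u$ and $\delta$ be small enough in terms of $A_0$ and $F$. By (3.2), every entry with $c_{ik}\ne0$ is then computed with relative error $O(tu)$, uniformly for small $h$.

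*Singular vectors.* Let $C=U_1\Sigma U_2^T$ be square and nonsingular with simple singular values. The matrix $\left[\begin{smallmatrix}0&C\\ C^T&0\end{smallmatrix}\right]$ has eigenvalues $\pm\sigma_k$ and eigenvector matrix $2^{-1/2}\left[\begin{smallmatrix}U_1&U_1\\ U_2&-U_2\end{smallmatrix}\right]$. Its values of $\kappa$ and $\gamma$ are those of $\Sigma$. Under Assumption 3.1 for this matrix, Theorem 3.2 gives entrywise bounds for the left and right singular vectors of $C$.

## 5. Conclusion

Under Assumption 3.1, the two precisions of the mixed-precision Jacobi algorithm suffice to compute eigenvector entries far below the unit roundoff. The error has the explicit leading term $uB$, up to a factor $O(tn)$, and the remainder decays with every admissible envelope of the eigenvector matrix. Thresholding makes the number of passes doubly logarithmic in the reciprocal of the level to be reached.

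The results are worst-case bounds, and we report no numerical experiments. We have not treated clustered eigenvalues, underflow, or the one-sided algorithm for rectangular matrices.

## Appendix A. Proof of Lemma 3.4

Write the computed iterates as $Y_j=V(I+E_j)$, with $Y_0=Y$ and $Y_t=\widetilde Q$. Put $G_j=Y_j^TY_j-I$, $g_j=\|G_j\|_\omega$ and $\alpha=nu\mu^2$.

Suppose that $\|E_j\|_\omega\le1$, so that $\|Y_j\|_\omega\le2\mu$ and $g_j\le3$. If $\widehat G_j$ is the computed value of $G_j$, then

$$
|\widehat G_j-G_j|\lesssim nu|Y_j|^T|Y_j|+u|G_j|,
$$

$$
Y_{j+1}=Y_j\big(I-\tfrac12\widehat G_j\big)+F_j,\qquad |F_j|\lesssim u|Y_j|+nu|Y_j||\widehat G_j|.
$$

In particular $\|\widehat G_j\|_\omega\lesssim g_j+\alpha$. Multiplying the update by $V^T$ gives

$$
\|E_{j+1}-E_j\|_\omega\lesssim g_j+\alpha. \tag{A.1}
$$

Expanding $Y_{j+1}^TY_{j+1}$, we obtain

$$
G_{j+1}=G_j-\tfrac12\big(\widehat G_j+\widehat G_j^T\big)+Y_j^TF_j+F_j^TY_j+O_\omega(g_j^2+\alpha^2),
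$$

and therefore

$$
|G_{j+1}|\lesssim nu|Y_j|^T|Y_j|+O_\omega(g_j^2+\alpha^2). \tag{A.2}
$$

Thus $g_{j+1}\le C\max\{\alpha,g_j^2\}$ for an absolute constant $C\ge1$. We have $g_0\le3\eta$ and $t\alpha\le\eta$. If $\eta$ is so small that $C^2\alpha\le1$ and $6C\eta\le1$, induction gives

$$
g_j\le\max\big\{C\alpha,\ 3\eta\,2^{1-2^j}\big\}.
$$

By (A.1), $\|E_{j+1}\|_\omega\lesssim\eta+t\alpha\lesssim\eta$. For small $\eta$ this maintains the hypothesis $\|E_j\|_\omega\le1$ for all $j\le t$, and it proves the bound on $E=E_t$.

Finally, $2^{-2^{t-1}}\le u$ implies $g_{t-1}\lesssim\alpha$. Since $|Y_{t-1}|\le|V|(I+|E_{t-1}|)$, we have

$$
|Y_{t-1}|^T|Y_{t-1}|\le|V|^T|V|+O_\omega(\mu^2\eta).
$$

Substituting into (A.2) with $j=t-1$ and using $\alpha^2\le\alpha\eta$ gives the bound on $G=G_t$. ∎
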